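\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[breaklinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cost}{\text{cost}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\top}{\mathtt{top}}

\title{\bf Trading Resources for Knowledge of the Groups:\\
Exact Distortion Bounds for Group-Fair Facility Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
An algorithm that assigns agents to facilities in a metric space, without knowing how the agents are split into $k$ groups, may lose a factor of $k$ under group-fair objectives. We ask how many extra resources make up for this missing knowledge. For an integer $c$, the algorithm gets $c$ times the capacity (in one-sided matching) or $c$ times the centers (in clustering), and competes against an optimum that knows the groups but has the original resources. For the Max-of-Sum objective, the best distortion of deterministic full-information algorithms is exactly $1+\frac{k-1}{c}$ in both problems, with unrestricted computation for clustering. For deterministic matching algorithms that know only the rankings of the agents and the distances between facilities, it is exactly
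\[
\min\left\{3+\frac{2(k-1)}{c},\ 1+\frac{2kc}{c^2-c+1}\right\}.
\]
The second term is achieved by a new ascending auction, and with $k=1$ it also settles the classic total-distance objective in this model. For matching, randomization is of no use when $c=1$, but in general it replaces the factor $1/c$ in the coefficient of $k$ by exactly $(\sqrt c-\sqrt{c-1})^2$. For Sum-of-Max, in contrast, no value of $c$ improves the worst-case distortion by more than an additive constant.

\medskip\noindent
{\bf Keywords:} Distortion; Group fairness; Resource augmentation; Facility assignment
\end{abstract}

\section{Introduction}

We work in the model of \citet{V26}. A set $N$ of $n$ {\em agents} and a set $A$ of $m$ {\em facilities} lie in a metric space with distance function $d$, where several of them may share a location. The agents form a partition $G$ into $k$ {\em groups} of size at least $2$. The algorithm may know $k$, but not $G$. An {\em assignment} $X=(x_i)_{i\in N}$ sends each agent $i$ to a facility $x_i$. A {\em facility assignment problem} specifies which assignments are {\em feasible}, independently of the groups and of the locations of the agents.

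In this model, ignorance of the groups can cost a factor of $k$ even when all distances are known. A planner who cannot collect group labels may still be able to build more, so we ask: {\em how many additional resources are worth as much as knowing the groups?} For an integer $c\ge1$, we call an assignment $W$ {\em $c$-augmented} if there are feasible assignments $X^1,\dots,X^c$ with $w_i\in\{x_i^1,\dots,x_i^c\}$ for every $i$. In our two main problems, this has the expected meaning.
\begin{itemize}
\item {\bf One-sided Matching:} Here $m=n$ and the feasible assignments are the perfect matchings. An assignment is $c$-augmented if and only if each facility receives at most $c$ agents, since such an assignment splits into $c$ partial matchings, each of which can be completed.
\item {\bf Clustering:} A feasible assignment uses at most $\lambda$ facilities, called {\em centers}, and a $c$-augmented one uses at most $c\lambda$. Moving every agent to its favorite open center never increases a cost, so this can be done as a last step.
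\end{itemize}

\medskip\noindent
{\bf Individual cost and social objectives.}
For an affinity parameter $\alpha\in[0,1]$, a member $i$ of a group $g$ of size $n_g$ has cost
\[
\cost_i(X)=d(i,x_i)+\frac{\alpha}{n_g-1}\sum_{j\in g\setminus\{i\}}d(j,x_j).
\]
The social cost $\cost(X)$ is one of the following:
\begin{itemize}
\item {\bf Max-of-Sum:} $\max_{g\in G}\sum_{i\in g}\cost_i(X)$.
\item {\bf Sum-of-Max:} $\sum_{g\in G}\max_{i\in g}\cost_i(X)$.
\end{itemize}
We allow $k=1$, in which case Max-of-Sum is proportional to the total distance.

\medskip\noindent
{\bf Types of information and distortion.}
All our algorithms know the distances between facilities. A {\em full-information} algorithm also knows those between agents and facilities. An {\em ordinal-information} algorithm instead receives a strict ranking $\succ_i$ from each agent, where $a\succ_i b$ implies $d(i,a)\le d(i,b)$. We write $\top(i)$ for the first facility in $\succ_i$. Throughout, algorithms output $c$-augmented assignments. The {\em distortion} of an algorithm with output $W$ is the supremum, over all instances with $k$ groups, of
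\[
\frac{\E[\cost(W)]}{\min_{X\text{ feasible}}\cost(X)}.
\]
The expectation is over the coins of the algorithm, if any; the metric and the groups are fixed beforehand. The distortion is at least $1$, because all agent--facility distances may be equal.

\subsection{Our Contribution}

For $c=1$, the best deterministic Max-of-Sum distortion of matching and clustering is $k$ with full information and $2k+1$ with ordinal information \citep{V26}. Table~\ref{tab} gives our bounds for every $c$, in terms of
\[
\beta=\frac{c}{c^2-c+1},\qquad \theta=c-\sqrt{c^2-1},\qquad \gamma=\big(\sqrt c-\sqrt{c-1}\big)^2 .
\]
These equal $1$ at $c=1$, and behave like $\frac1c$, $\frac1{2c}$ and $\frac1{4c}$ for large $c$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & Full information & Ordinal information\\\hline
Matching, deterministic & $1+\frac{k-1}{c}$ & $\min\big\{3+\frac{2(k-1)}{c},\,1+2\beta k\big\}$\\\hline
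Matching, randomized & $[1+\gamma(k-1),\,1+\gamma k]$ & $[1+2\gamma k,\,3+2\gamma k]$\\
 & & exactly $1+2\theta k$ if $k\le c$\\\hline
Clustering, deterministic & $1+\frac{k-1}{c}$ & $\big[1+\frac{2k}{c},\,3+\frac{2(k-1)}{c}\big]$\\
 & & at most $1+\frac{64k}{c-1}$ if $c\ge2$
\end{tabular}
\caption{The best possible Max-of-Sum distortion. A single expression is an exact value, and an interval gives a lower and an upper bound.}
\label{tab}
\end{table}

Thus, for $k\ge2$ and $\varepsilon\in(0,1]$, an augmentation factor of $\Theta(k/\varepsilon)$ is necessary and sufficient for deterministic distortion $1+\varepsilon$, in both problems and under both types of information. Our main result is the exact bound for deterministic ordinal matching, which changes form at $k=c^2-c+1$. Above this threshold, it is optimal to treat every agent as if it were located at its top choice. Below it, we use an auction in which each agent bids on its favorite facility among those that are within a factor $c$ of the cheapest.

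The matching algorithms run in polynomial time, with one qualification: we attain $1+2\beta k$ in finite time, and $1+2(1+\varepsilon)\beta k$ in time polynomial in the input size and $1/\varepsilon$. The clustering bounds place no limit on computation.

Sum-of-Max behaves very differently. For matching and clustering, augmentation and randomization together improve on the unaugmented upper bounds of \citet{V26} by at most an additive $\alpha$ with full information, and $2+3\alpha$ with ordinal information.

\subsection{Related Work}

The two objectives originate in distributed voting \citep{AFV22}. They were studied with unknown groups by \citet{AAJV25} for single-winner elections and by \citet{V26} for facility assignment. The latter paper is the closest to ours. It treats deterministic algorithms with $c=1$, and suggests randomization as future work. Additional centers are a common tool in socially fair clustering \citep{MV21,GSV22}, but there the groups are part of the input and the obstacle is computational.

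For matching under the total distance ($k=1$), \citet{AZ21} proved a tight bound of $3$ with rankings and facility distances. Capacity augmentation was studied by \citet{CFFHT24}, who showed that Serial Dictatorship has distortion logarithmic in $n$ for $c=2$, and $\frac{c}{c-2}$ for $c\ge3$. Our tight bound $\frac{c^2+c+1}{c^2-c+1}$ is below the better of these two guarantees for every $c\ge2$. For example, it is $7/3$ instead of $3$ at $c=2$, and $13/7$ instead of $3$ at $c=3$. Serial Dictatorship, however, is strategyproof and needs no facility distances. See \citet{ACR23} and \citet{CHHHR26} for matching from rankings alone, and \citet{GKRSV26} for approval information. Our auction uses the monotone proxy distances of the last of these papers, and the seat-by-seat price increments of classical assignment auctions \citep{DGS86,B88}.

Comparing several outcomes against a single one is also the theme of bi-criteria distortion in voting \citep{BCJGHMS26}, and of the popular and Condorcet dimensions of matchings \citep{CLNTVV25,KMS26}. The latter count objecting agents instead of measuring their loss. \citet{P26} derived bi-criteria distortion $1+O(1/c)$ from undominated committees, which corresponds to $k=\lambda=1$. Theorem~\ref{thm:clu-ord-up} follows this idea, using the stable committees of \citet{JMW20}. Our randomized algorithms follow the minimax approach used for stable lotteries \citep{CJMW20}.

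\section{Max-of-Sum}

For $S\subseteq N$, let $D_S(X)=\sum_{i\in S}d(i,x_i)$. The individual costs in a group $g$ add up to $(1+\alpha)D_g(X)$ \citep[Lemma~2.1]{V26}. The factor $1+\alpha$ cancels in every ratio, so in this section we take $\cost(X)=\max_g D_g(X)$.

The total distance lets the gains of one group hide the losses of another. We therefore track the losses alone. With $t^+=\max\{t,0\}$, the {\em regret} of $W$ against $O$ is
\[
R(W,O)=\sum_{i\in N}\big(d(i,w_i)-d(i,o_i)\big)^+ .
\]

\begin{lemma}\label{lem:regret}
If an algorithm guarantees $\E[R(W,O)]\le \kappa\, D_N(O)$ for every feasible $O$, then its distortion is at most $1+\kappa k$.
\end{lemma}

\begin{proof}
Every group satisfies $D_g(W)\le D_g(O)+R(W,O)$, so $\cost(W)\le\cost(O)+R(W,O)$. Take expectations and use $D_N(O)\le k\cdot\cost(O)$.
\end{proof}

In lower bounds we specify only facility--facility and agent--facility distances. They always satisfy $|d(i,a)-d(i,b)|\le d(a,b)\le d(i,a)+d(i,b)$, so shortest paths extend them to a metric.

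\subsection{Full-Information Algorithms}

Let {\sc AugSUM} output a $c$-augmented assignment of minimum total distance. This is a minimum-cost flow problem for matching, and $c\lambda$-median for clustering. The analysis averages over exchanges, as is common for local search \citep{AGKMMP04}.

\begin{theorem}\label{thm:full-up}
For every facility assignment problem, {\sc AugSUM} has Max-of-Sum distortion at most $1+\frac{k-1}{c}$.
\end{theorem}

\begin{proof}
Let $W$ be the output and $O$ an optimal feasible assignment. Put $e_i=d(i,w_i)-d(i,o_i)$ and $P=\{i:e_i>0\}$. There are feasible assignments $X^1,\dots,X^c$ and a partition of $N$ into possibly empty sets $N_1,\dots,N_c$ such that $W$ agrees with $X^j$ on $N_j$.

Fix $j$ and move the agents of $P\cup N_j$ to their facilities in $O$. The result is $c$-augmented, as witnessed by replacing $X^j$ with $O$. The minimality of $W$ gives $\sum_{i\in P\cup N_j}e_i\le0$. When we sum over $j$, the agents of $P$ appear $c$ times and all others once. Hence
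\[
c\sum_{i\in N}e_i^+\le\sum_{i\in N}(-e_i)^+ .
\]
Since $c\ge1$ and $(-e_i)^+\le d(i,o_i)$, every group $g$ satisfies
\[
c\sum_{i\in g}e_i\le c\sum_{i\in N}e_i^+-\sum_{i\in g}(-e_i)^+
\le\sum_{i\notin g}(-e_i)^+\le D_{N\setminus g}(O)\le(k-1)\,\cost(O).
\]
Therefore $D_g(W)\le D_g(O)+\frac{k-1}{c}\,\cost(O)$, which proves the bound.
\end{proof}

This guarantee is the best possible for both problems. In the next two proofs we may assume $k\ge2$.

\begin{theorem}\label{thm:full-low}
Every deterministic full-information matching algorithm has Max-of-Sum distortion at least $1+\frac{k-1}{c}$, even on a line.
\end{theorem}

\begin{proof}
For integers $f\ge1$ and $B\ge2$, let $L=(k-1)B$ and take the following instance:
\begin{itemize}
\item There are $f$ facilities at $0$ and $L+1$ facilities at $1$.
\item There are $f+L$ agents at $0$ and one remote agent at $1+B$.
\end{itemize}
Given a set $S$ of $f$ agents at $0$, let the first group consist of $S$ and the remote agent, and split the others into $k-1$ groups of size $B$. Matching $S$ to the facilities at $0$ gives every group total distance $B$. If $W$ sends $s$ members of $S$ to $1$, then $\cost(W)\ge B+s$, so the ratio is at least
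\begin{equation}\label{eq:line}
1+(k-1)\frac{s}{L}.
\end{equation}
Now take $f=2(k-1)$ and $B=2c$, so that $L=cf$. At most $cf$ of the $(c+1)f$ agents at $0$ are served there. We can thus choose $S$ with $s=f$, which gives the claim.
\end{proof}

\begin{theorem}
For every $\lambda\ge1$, every deterministic full-information clustering algorithm has Max-of-Sum distortion at least $1+\frac{k-1}{c}$.
\end{theorem}

\begin{proof}
Take $(c+1)\lambda$ facilities at pairwise distance $1$, with $2(k-1)$ agents at each. Add a remote agent at distance $2c\lambda$ from all facilities. The algorithm leaves some set $C$ of $\lambda$ facilities closed. Let the first group consist of the remote agent and the agents at $C$, and split the others into $k-1$ groups of size $2c\lambda$. Opening $C$ has cost $2c\lambda$, whereas the algorithm has cost at least $2c\lambda+2(k-1)\lambda$.
\end{proof}

\subsection{Ordinal-Information Algorithms}

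A first bound comes from the reduction of \citet{AZ21}, whose proof is unaffected by augmentation.

\begin{lemma}\label{lem:transfer}
A deterministic (randomized) full-information algorithm with Max-of-Sum distortion $\rho$ yields a deterministic (randomized) ordinal-information algorithm with distortion at most $1+2\rho$. In particular, distortion $3+\frac{2(k-1)}{c}$ is achievable deterministically for every facility assignment problem.
\end{lemma}

\begin{proof}
Run the algorithm with each agent $i$ placed at $\top(i)$, and let $\cost'$ be the objective in this proxy instance under the true groups. Let $O$ be optimal in the true instance. As $d(i,\top(i))\le d(i,o_i)$, the triangle inequality gives $\cost(W)\le\cost(O)+\cost'(W)$ and $\cost'(O)\le2\,\cost(O)$. Combine these with $\E[\cost'(W)]\le\rho\,\cost'(O)$. The last claim follows from Theorem~\ref{thm:full-up}.
\end{proof}

This bound never drops below $3$. To do better for matching, we use the whole ranking. Following \citet{GKRSV26}, define the proxy distance
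\[
\delta_i(a)=\max_{b\succeq_i a}d(\top(i),b),
\]
which is nondecreasing down the ranking of $i$. Let $r_i(a,b)=\delta_i(a)$ if $b\succ_i a$, and $r_i(a,b)=0$ otherwise. An ordinal-information algorithm can compute both quantities, and
\begin{equation}\label{eq:proxy}
\big(d(i,a)-d(i,b)\big)^+\le r_i(a,b),\qquad \delta_i(a)\le2\,d(i,a).
\end{equation}
The first inequality is trivial if $a\succeq_i b$, and otherwise follows from $d(i,a)-d(i,b)\le d(i,a)-d(i,\top(i))\le d(\top(i),a)$. The second holds because $\top(i)$ and every $b\succeq_i a$ are within distance $d(i,a)$ of $i$.

Given prices $p_a\ge0$, the {\em score} of facility $a$ for agent $i$ is $h_i(a)=p_a+\beta\,\delta_i(a)$. Let $h_i^*=\min_a h_i(a)$. The {\em demand} of $i$ is its highest-ranked facility among those with score at most $c\,h_i^*$. The next lemma is the reason for our choice of $\beta$.

\begin{lemma}\label{lem:demand}
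If $w$ is the demand of $i$, then every facility $o$ satisfies
\[
r_i(w,o)+\frac{p_w}{c}\le p_o+\beta\,\delta_i(o).
\]
\end{lemma}

\begin{proof}
If $w\succeq_i o$, the left side is $p_w/c\le h_i(w)/c\le h_i^*\le h_i(o)$. Now suppose that $o\succ_i w$, so that $h_i(o)>c\,h_i^*$. A facility $a^*$ of minimum score satisfies $w\succeq_i a^*$, and thus $\beta\,\delta_i(w)\le\beta\,\delta_i(a^*)\le h_i^*$. Since $\frac1\beta-\frac1c=c-1$,
\[
\delta_i(w)+\frac{p_w}{c}=\frac{h_i(w)}{c}+(c-1)\,\beta\,\delta_i(w)\le c\,h_i^*<h_i(o).\qedhere
\]
\end{proof}

Our algorithm, {\sc $\varepsilon$-Auction}, first computes the minimum $\Delta$ of $\sum_i\delta_i(x_i)$ over perfect matchings $X$. If $\Delta=0$, it outputs a minimizer. Otherwise, it sets $\eta=\varepsilon c\beta\Delta/n$ and proceeds as follows.
\begin{itemize}
\item Each facility $a$ has $c$ seats, initially empty and priced at $0$. At all times, $p_a$ is the lowest price of a seat of $a$.
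\item While some agent has no seat, one such agent {\em bids}. It takes a cheapest seat of its demand, evicts the occupant if there is one, and raises the price of that seat by $\eta$.
\end{itemize}

\begin{theorem}\label{thm:auction}
For matching and $\varepsilon\in(0,1]$, {\sc $\varepsilon$-Auction} stops after $O(n^2/\varepsilon)$ bids and has Max-of-Sum distortion at most $1+2(1+\varepsilon)\beta k$. Moreover, a deterministic ordinal-information algorithm that runs it finitely many times has distortion at most $1+2\beta k$.
\end{theorem}

\begin{proof}
If $\Delta=0$, the regret is $0$ by \eqref{eq:proxy}, so assume $\Delta>0$. Consider any moment between bids. Let $M$ be the set of seated agents, and let $i\in M$ hold a seat of price $s_i$ at facility $w_i$. Just before the last bid of $i$, the price of $w_i$ was $s_i-\eta$. Prices never decrease, so Lemma~\ref{lem:demand} shows that, at the current prices,
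\[
r_i(w_i,o)+\frac{s_i-\eta}{c}\le p_o+\beta\,\delta_i(o)\qquad\text{for all }o\in A.
\]
Fix a perfect matching $O$. A seat that receives a bid stays occupied, so empty seats have price $0$. Hence $\sum_{i\in M}s_i\ge c\sum_{a\in A}p_a=c\sum_{i\in N}p_{o_i}$. Summing the last display over $i\in M$ with $o=o_i$, and using $n\eta/c=\varepsilon\beta\Delta$, we obtain
\begin{equation}\label{eq:invariant}
\sum_{i\in M}r_i(w_i,o_i)+\sum_{i\notin M}p_{o_i}\le\beta\sum_{i\in M}\delta_i(o_i)+\varepsilon\beta\Delta .
\end{equation}

\medskip\noindent
{\bf Termination.} Apply \eqref{eq:invariant} to a matching $O$ that attains $\Delta$. The next bidder $i\notin M$ has
\[
h_i^*\le p_{o_i}+\beta\,\delta_i(o_i)\le(1+\varepsilon)\beta\Delta .
\]
It therefore bids on a seat of price at most $c(1+\varepsilon)\beta\Delta=n(1+1/\varepsilon)\eta$. So no seat receives more than $n(1+1/\varepsilon)+1$ bids. At most $n$ seats are ever occupied, which bounds the number of bids.

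\medskip\noindent
{\bf Distortion.} For a $c$-augmented assignment $W$, define
\[
\Phi(W)=\max_{O}\sum_{i\in N}\big(r_i(w_i,o_i)-\beta\,\delta_i(o_i)\big),
\]
where $O$ ranges over perfect matchings. At termination $M=N$, and \eqref{eq:invariant} says that $\Phi(W)\le\varepsilon\beta\Delta$. By \eqref{eq:proxy} and the definition of $\Delta$, every perfect matching $O$ satisfies
\[
R(W,O)\le(1+\varepsilon)\beta\sum_{i\in N}\delta_i(o_i)\le2(1+\varepsilon)\beta\,D_N(O).
\]
Lemma~\ref{lem:regret} now gives the first bound.

Finally, $\Phi(W)$ is the value of a maximum-weight perfect matching with known weights. We can thus halve $\varepsilon$ and rerun the auction until $\Phi(W)\le0$. This eventually happens, because $\Phi$ takes finitely many values and $\Phi(W)\le\varepsilon\beta\Delta$. The resulting assignment has $R(W,O)\le2\beta D_N(O)$ for every $O$.
\end{proof}

For $c\ge2$, the bound $1+2\beta k$ is smaller than that of Lemma~\ref{lem:transfer} exactly when $k<c^2-c+1$. We next show that the better of the two is always optimal. Let $f\ge1$, let $L$ be a positive multiple of $2k$, and define the {\em hub input} with $n=f+L$ agents:
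\begin{itemize}
\item There are $f$ facilities at a point called the {\em hub}, and $L$ {\em outer} facilities $b_1,\dots,b_L$. These $L+1$ locations are at pairwise distance $1$.
\item All agents have the same ranking: first the hub facilities, and then $b_1\succ\dots\succ b_L$.
\end{itemize}
For a perfect matching $O$, let $Z(W,O)$ count the agents $i$ such that $w_i$ is outer, $o_i\succ w_i$, and $o_i$ is among the first $f+L/k$ facilities of the ranking. The metrics in the next proof are of the kind used by \citet{CR22} in voting.

\begin{lemma}\label{lem:hub}
For every perfect matching $O$, there are groups and a metric consistent with the hub input such that $\cost(W)/\cost(O)\ge1+2k\,Z(W,O)/L$ for every assignment $W$.
\end{lemma}

\begin{proof}
If $o_i$ is at the hub, place $i$ there. If $o_i=b_j$, place $i$ at distance $1/2$ from the hub and from $b_1,\dots,b_j$, and at distance $3/2$ from the other facilities. Split $b_1,\dots,b_L$ into $k$ consecutive blocks of equal size. The agents that $O$ matches to a block form a group, and the agents at the hub join the first group. Under $O$, every group has total distance $L/(2k)$.

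For every agent, $o_i$ is a closest facility. The agents counted by $Z(W,O)$ belong to the first group and have $d(i,w_i)=d(i,o_i)+1$. So $\cost(W)\ge L/(2k)+Z(W,O)$.
\end{proof}

Given a $c$-augmented $W$, number the agents $1,\dots,n$ in nondecreasing order of the position of $w_i$ in the common ranking. Since each facility takes at most $c$ agents,
\begin{equation}\label{eq:position}
\text{the position of $w_j$ in the ranking is at least $j/c$.}
\end{equation}

\begin{theorem}
Every deterministic ordinal-information matching algorithm has Max-of-Sum distortion at least $\min\big\{3+\frac{2(k-1)}{c},\,1+2\beta k\big\}$.
\end{theorem}

\begin{proof}
Let $f>0$ and $T\ge0$ be multiples of $2k$ such that
\begin{equation}\label{eq:params}
(c-1)T<f\qquad\text{and}\qquad(k-1)T\le cf.
\end{equation}
Use the hub input with $L=cf+T$, so that $n=cf+f+T$. Let $W$ be the output, and number the agents as above. Define $O$ as follows:
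\begin{itemize}
\item Agents $cf+1,\dots,cf+f$ are matched to the hub facilities. By \eqref{eq:position}, $W$ sends them to outer facilities.
\item For $j=1,\dots,T$, agent $cf+f+j$ is matched to $b_j$, which has position $f+j$. By \eqref{eq:position} and the first condition in \eqref{eq:params}, its facility in $W$ has position at least $f+(f+j)/c>f+j$.
\item The remaining agents are matched arbitrarily to the remaining facilities.
\end{itemize}
The second condition in \eqref{eq:params} says that $T\le L/k$. Hence $Z(W,O)\ge f+T$. With $\tau=T/f$, Lemma~\ref{lem:hub} shows that the distortion is at least
\[
1+2k\cdot\frac{1+\tau}{c+\tau}.
\]
For $c=1$, take $T=0$ to get $2k+1$. For $c\ge2$, we can let $\tau$ approach $\min\{\frac1{c-1},\frac{c}{k-1}\}$ from below, where the second term is infinite if $k=1$. The bound equals $1+2\beta k$ at $\tau=\frac1{c-1}$, and $3+\frac{2(k-1)}{c}$ at $\tau=\frac{c}{k-1}$.
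\end{proof}

For clustering, we show that the best distortion is $1+\Theta(k/c)$, and that Lemma~\ref{lem:transfer} is within an additive $2$ of it. We need the following result of \citet{JMW20}. For all rankings, all nonnegative agent weights, and every integer $K\ge1$, there is a set $C$ of at most $K$ facilities such that, for every set $C'$, the agents who prefer some member of $C'$ to all of $C$ carry at most a $32|C'|/K$ fraction of the weight. (Their statement has unit weights. General weights follow by replicating agents and taking a limit.)

\begin{theorem}\label{thm:clu-ord-up}
For $c\ge2$, some deterministic ordinal-information clustering algorithm has Max-of-Sum distortion at most $1+\frac{64k}{c-1}$.
\end{theorem}

\begin{proof}
Choose a set $C_0$ of $\lambda$ centers that minimizes $\sum_i v_i$, where $v_i=\min_{a\in C_0}d(\top(i),a)$. Let $C$ be the set above for the weights $v_i$ and $K=(c-1)\lambda$. Assign each agent to its favorite center in $C_0\cup C$.

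Let $O$ be feasible. Then $\sum_iv_i\le\sum_i d(\top(i),o_i)\le2D_N(O)$. Agent $i$ contributes at most $v_i$ to $R(W,O)$, and contributes only if it prefers $o_i$ to all of $C$. Thus $R(W,O)\le\frac{32}{c-1}\cdot2D_N(O)$, and Lemma~\ref{lem:regret} applies.
\end{proof}

\begin{theorem}
For every $\lambda\ge1$, every deterministic ordinal-information clustering algorithm has Max-of-Sum distortion at least $1+\frac{2k}{c}$.
\end{theorem}

\begin{proof}
Take $(c+1)\lambda$ facilities at pairwise distance $1$, each the top choice of $2k$ agents. The algorithm leaves some set $C$ of $\lambda$ facilities closed. Place the $2kc\lambda$ agents whose top choice is outside $C$ at distance $1/2$ from every facility, and divide them equally among the $k$ groups. Place the other $2k\lambda$ agents at their top choices, and add them to the first group. Opening $C$ has cost $c\lambda$, while the algorithm has cost $c\lambda+2k\lambda$.
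\end{proof}

\subsection{Randomized Matching Algorithms}

The constants $\gamma$ and $\theta$ satisfy $1+\gamma=2\sqrt{c\gamma}$ and $1+\theta^2=2c\theta$. Therefore, for all $q$,
\[
\gamma(1-q)-q(1-cq)=\big(q\sqrt c-\sqrt\gamma\big)^2,\qquad
\theta(1-q)-\frac{1-c^2q^2}{2c}=\frac{(cq-\theta)^2}{2c}.
\]
For $c\ge2$, each square vanishes at a point of $(0,1/c)$. Using these points, or letting $q\to1$ when $c=1$, we get
\begin{equation}\label{eq:sup}
\gamma=\sup_{0<q<1/c}\frac{q(1-cq)}{1-q},\qquad
\theta=\sup_{0<q<1/c}\frac{1-c^2q^2}{2c(1-q)}.
\end{equation}

\begin{theorem}
There are polynomial-time randomized matching algorithms with Max-of-Sum distortion at most $1+\gamma k$ under full information, and at most $\min\{3+2\gamma k,\,1+2\theta k\}$ under ordinal information.
\end{theorem}

\begin{proof}
Let $\mathcal P_c$ be the polytope of nonnegative matrices $(y_{ia})$ whose rows sum to $1$ and whose columns sum to at most $c$. By the integrality of bipartite flows, its vertices are the $c$-augmented assignments, and any of its points can be efficiently written as a lottery over them. The vertices of $\mathcal P_1$ are the perfect matchings. For $y\in\mathcal P_c$ and $x\in\mathcal P_1$, define
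\begin{align*}
F(y,x)&=\sum_{i,a,b}y_{ia}x_{ib}\big(d(i,a)-d(i,b)\big)^+-\gamma\sum_{i,b}x_{ib}\,d(i,b),\\
H(y,x)&=\sum_{i,a,b}y_{ia}x_{ib}\,r_i(a,b)-\theta\sum_{i,b}x_{ib}\,\delta_i(b).
\end{align*}
We claim that for every $x$ there is a $y$ with $F(y,x)\le0$ and $H(y,x)\le0$.

For each agent $i$, arrange the facilities along $[0,1]$ from best to worst, giving $b$ an interval of length $x_{ib}$. Let $a_i(u)$ be the facility at point $u$. Let $u$ and $v$ be independent and uniform on $[0,1]$ and $[0,1/c]$, respectively, and set $y_{ia}=\Pr[a_i(v)=a]$. Then $y_{ia}\le c\,x_{ia}$, so $y\in\mathcal P_c$. Fix an agent $i$ and a threshold $t\ge0$.
\begin{itemize}
\item Let $q=\Pr[d(i,a_i(u))\le t]$. Distances are nondecreasing along $[0,1]$, so \eqref{eq:sup} gives
\[
\Pr\big[d(i,a_i(u))\le t<d(i,a_i(v))\big]=q(1-cq)^+\le\gamma\Pr\big[d(i,a_i(u))>t\big].
\]
\item Let $q=\Pr[\delta_i(a_i(u))\le t]$. Proxy distances are also nondecreasing, so
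\[
\Pr\big[r_i(a_i(v),a_i(u))>t\big]\le\Pr[u<v,\ v>q]=\frac{(1-c^2q^2)^+}{2c}\le\theta\Pr\big[\delta_i(a_i(u))>t\big].
\]
\end{itemize}
Integrating over $t$ and summing over $i$ proves the claim.

Both functions are affine in each argument. By the minimax theorem, some $y$ has $F(y,x)\le0$ for all $x$. Its lottery satisfies $\E[R(W,O)]\le\gamma D_N(O)$ for every perfect matching $O$. Similarly, some $y$ has $H(y,x)\le0$ for all $x$. Finding it needs only ordinal information, and by \eqref{eq:proxy} its lottery satisfies $\E[R(W,O)]\le2\theta D_N(O)$. Lemma~\ref{lem:regret} gives the bounds $1+\gamma k$ and $1+2\theta k$, and Lemma~\ref{lem:transfer} gives $3+2\gamma k$.

To compute $y$, replace $\gamma$ (or $\theta$) by a nonnegative variable to be minimized, and dualize the assignment problem of maximizing over $x$. This yields a linear program of polynomial size.
\end{proof}

\begin{theorem}
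Every randomized matching algorithm has Max-of-Sum distortion at least $1+\gamma(k-1)$ under full information. Under ordinal information, its distortion is at least $1+2\gamma k$, and at least $1+2\theta k$ if $k\le c$.
\end{theorem}

\begin{proof}
Fix a rational $q\in(0,1/c)$. In both constructions below, we scale $f$ and $L$ so that $f/(f+L)=q$ and the required divisibility conditions hold.

For full information and $k\ge2$, use the line instance in the proof of Theorem~\ref{thm:full-low}. In every outcome, at least a $1-cq$ fraction of the agents at $0$ are sent to $1$. Let $S$ consist of the $f$ of them that are most likely to be sent. Then $\E[s]\ge f(1-cq)$, and \eqref{eq:line} gives distortion at least $1+(k-1)\frac{q(1-cq)}{1-q}$. Now apply \eqref{eq:sup}.

For ordinal information, use the hub input and draw a uniformly random perfect matching $O$, independently of $W$. Fix $W$. At least $n-cf$ agents have an outer facility in $W$, and $O$ matches each of them to the hub with probability $q$. Thus
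\[
\E_O[Z(W,O)]\ge n\,q(1-cq).
\]
If $k\le c$, then $n/c\le f+L/k$. By \eqref{eq:position}, an agent $j>cf$ is then counted whenever the position of $o_j$ is smaller than $j/c$. Hence
\[
\E_O[Z(W,O)]\ge\sum_{j=cf+1}^{n}\frac{j/c-1}{n}\ge n\cdot\frac{1-c^2q^2}{2c}-1.
\]
Both bounds hold for every $W$, so each of them holds for $\E_W[Z(W,O)]$ with some fixed $O$. Apply Lemma~\ref{lem:hub} to that $O$, recall that $L=n(1-q)$, let $n$ grow, and use \eqref{eq:sup}.
\end{proof}

For $c=1$ these lower bounds are $k$ and $2k+1$. So randomization improves the worst-case distortion of matching only when there is spare capacity.

\section{Sum-of-Max}

For Sum-of-Max, \citet{V26} obtained deterministic distortion $(1+\alpha)k$ with full information and $(1+\alpha)(2k+1)$ with ordinal information, using no augmentation (and, for clustering, unrestricted computation). We show that extra resources can improve these bounds only by an additive constant. As in the lower bounds of that paper, we use $k-1$ groups of size two and one very large group.

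\begin{theorem}
Let $k\ge2$ and $c\ge1$. For matching, and for clustering with $\lambda=2$, every randomized algorithm has Sum-of-Max distortion at least $(1+\alpha)(k-1)+1$ under full information, and at least $2(1+\alpha)(k-1)+1$ under ordinal information.
\end{theorem}

\begin{proof}
Let $f=2(k-1)$, and let $\ell\ge2c+2$ and $z$ be large integers. There are $\ell f$ {\em active} agents and $z$ {\em passive} ones. In each problem, we find a set $S$ of $f$ active agents such that, with probability at least $1-2cf/\ell$, all of them are at distance $1$ from their facilities in $W$.

\medskip\noindent
{\bf Matching.} On a line, put the active agents and $f$ facilities at $0$. Put the passive agents and all other facilities at $1$. At most $cf$ active agents are served at $0$. Let $S$ be the $f$ active agents least likely to be served there. Their probabilities add up to at most $cf/\ell$. Let $O$ match $S$ to the facilities at $0$.

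\medskip\noindent
{\bf Clustering.} Take facilities $a_0,\dots,a_\ell$ at pairwise distance $1$. Put the passive agents at $a_0$, and $f$ active agents at each other facility. Some $a_j$ with $j\ge1$ is opened with probability at most $2c/\ell$. Let $S$ be the agents at $a_j$, and let $O$ open $a_0$ and $a_j$.

\medskip
In both problems, split $S$ into $k-1$ pairs, and let everyone else form the last group. Under $O$, only the active agents outside $S$ have nonzero distance, so $\cost(O)\le1+\alpha\ell f/z$. Under $W$, the pairs contribute $(1+\alpha)(k-1)$ with probability at least $1-2cf/\ell$. Since $\ell\ge2c+2$, some active agent outside $S$ always has distance $1$, so the last group contributes at least $1$. Letting first $z$ and then $\ell$ grow proves the full-information bound.

For ordinal information, give the algorithm rankings consistent with these instances, and choose $S$ and $O$ in the same way. Then move the active agents outside $S$ to distance $1/2$ from every facility, which keeps their rankings consistent. The contribution of the pairs is unchanged. The last group contributes at least $1/2$ under $W$, and at most $\frac12(1+\alpha\ell f/z)$ under $O$. The same limits give the second bound.
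\end{proof}

\section{Conclusion}

We measured the value of knowing the groups in units of resources. Without augmentation, Max-of-Sum and Sum-of-Max both have distortion $\Theta(k)$. With an augmentation factor $c$ and $k\ge2$ groups, the best deterministic distortion becomes $1+\Theta(k/c)$ for the former and stays $\Theta(k)$ for the latter. For Max-of-Sum, we found the exact deterministic tradeoff for full-information matching and clustering, and for ordinal-information matching.

Several questions remain. We have not determined the exact distortion of ordinal-information clustering, and small additive gaps are left for randomized matching. It would also be interesting to know whether a single ordinal matching algorithm is optimal for all $k$ at once, and how much of the auction's guarantee survives if the distances between facilities are unknown or if strategyproofness is required.

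\end{document}
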